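# Critical load maximizes the cost of randomness in the observable $M_t/M/1$ queue

Claude

*Autonomous unpublished manuscript*

We study the observable queue of Naor [11] and Chen and Frank [5], in which a firm with one exponential server of rate $\mu$ charges state dependent prices to customers with valuation $V$ and delay cost $c$. For constant demand, the results of Borgs et al. [4] show that the gap between the optimal revenue and its deterministic (fluid) counterpart grows fastest in $V$ at critical load. We ask whether time-varying demand can produce a larger gap per customer, and prove that it cannot. For Poisson arrivals with any known deterministic rate function, the firm earns at least what the fluid system would earn if $V$ were lowered by the loss per customer at constant critical load. This reduction is explicit, is less than $\sqrt{2cV/\mu}$, and is best possible for every $V>c/\mu$. We also give a closed-form approximation to the optimal time dependent threshold, with a bound on its time-averaged error. For multiple servers, we prove the revenue guarantee up to one price step.

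*Key words:* Queues, pricing, admission threshold, time-varying arrivals, fluid bound, critical load

## 1. Introduction

A firm sells a service to delay-sensitive customers, each of whom sees the queue before deciding whether to join. The firm charges each customer her full willingness to pay, and turns customers away when the queue is too long. If arrivals and service were deterministic flows, this would be a simple planning problem. Randomness lowers revenue, because the server sometimes idles and customers sometimes wait when the plan calls for neither. We call the difference the *cost of randomness*.

Let $\nu=\mu V/c$. For a constant load $\rho$, Borgs, Chayes, Doroudi, Harchol-Balter and Xu [4] derive the optimal threshold in closed form and express the earning rate in terms of it. Their results show that, as $\nu\to\infty$, the cost of randomness per unit time is bounded if $\rho<1$, is asymptotic to $c\sqrt{2\nu}$ if $\rho=1$, and is asymptotic to $c\log_\rho\nu$ if $\rho>1$. Critical load is thus the worst of the three regimes. Is it the worst of *all* demand patterns?

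There is reason to doubt it. A firm that expects a lull must admit customers in advance, and it cannot send them away if service turns out to be slow. A lull worth preparing for can last about $\nu$ service times. Over this period the queue accumulates uncontrolled fluctuations of order $\sqrt\nu$, the same order as the entire threshold at critical load.

Our main result is that constant critical load is nevertheless exactly the worst case, for every $\nu>1$ and with no restriction on how large the arrival rate is or how quickly it changes. The proof shows that the cost of deciding early is always repaid by customers who finish ahead of schedule.

Section 2 reviews related work, Section 3 gives the model, and Section 4 lists the results. Section 5 proves the revenue guarantee. In Section 6 we show that it is sharp, extend it to unequal valuations, and locate the optimal threshold. Section 7 treats multiple servers.

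## 2. Literature Review

### 2.1. Constant demand

Thresholds for observable queues go back to Naor [11], with extensions to several servers by Knudsen [9] and to state dependent prices by Chen and Frank [5]. Our constant is the loss at $\rho=1$ in [4]. For heterogeneous customers, Kim and Randhawa [8] and Qu and Varma [12] determine the order of the gap to a fluid bound, and Bergquist and Elmachtoub [3] give nonasymptotic guarantees for static prices. These results concern stationary demand.

### 2.2. Time-varying demand

Yoon and Lewis [16] establish the structure of optimal policies under periodic rates, and Rigter et al. [13] compute policies numerically. Policies that follow a fluid solution are known to be asymptotically optimal in fluid scaling; see Maglaras [10] and, for time-varying networks, Cudina and Ramanan [6]. We know of no earlier sharp bound on the gap in this model that holds for all arrival rate functions.

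The plan in Section 5.1 is a fluid version of the lookahead rule of Ata and Peng [2], which is related to the policy of Spencer, Sudan and Xu [15]. We claim no novelty for that plan. Our contribution is its implementation in the stochastic queue at the least possible worst-case loss.

### 2.3. Prophet inequalities

Our question resembles the comparison of online sales with a deterministic relaxation when there are finitely many units to sell. Alaei [1] gives a square-root guarantee for that problem, and Jiang, Ma and Zhang [7] find the exact worst case. Those models have no service process or waiting cost.

## 3. The Model

### 3.1. The queueing model

We choose units so that $\mu=c=1$. The valuation is then $\nu$, and we assume $\nu>1$. Customers arrive in a Poisson process with a known deterministic rate $\lambda(t)$, which vanishes outside $[0,T]$. We take $\lambda$ to be piecewise constant with finitely many pieces, and write $\Lambda=\int\lambda$. Integrals without limits are over $\mathbb R$.

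The system starts empty, and service is first come first serve. We generate service by an independent unit-rate Poisson process of *service opportunities*, each of which removes the first customer, if there is one. Let $N(t)$ be the number of customers present.

### 3.2. The firm

A customer admitted when $n$ others are present pays
$$p(n)=\nu-(n+1).$$
The firm may use any nonanticipating, possibly randomized, admission rule. Admissions are irrevocable. We allow admission at a negative price, although it is never optimal. Let $\mathcal R^*$ be the maximum expected total revenue. Since the prices extract all surplus, this is also the maximum social welfare.

### 3.3. Critical load

With constant arrival rate 1 and threshold $k$, the stationary queue length is uniform on $\{0,\dots,k\}$, and the earning rate is $\nu-\nu/(k+1)-k/2$. This is maximized by the integer $k\ge1$ for which
$$\nu=\frac{k(k+1)}2+\theta(k+1),\qquad 0\le\theta<1.$$
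Fix this $k$ and $\theta$. The loss and the earning rate at critical load are
$$L=\frac{\nu}{k+1}+\frac k2=k+\theta,\qquad g=\nu-L=\frac{k(k-1)}2+k\theta. \tag{3.1}$$
Since $2\nu=L^2+L+\theta(1-\theta)$, we have
$$\sqrt{2\nu}-\tfrac12\le L<\sqrt{2\nu},\qquad 2g\le\left(L-\tfrac12\right)^2. \tag{3.2}$$

### 3.4. The fluid system

A *plan* consists of a piecewise constant admission rate $a$, a piecewise constant service rate $b$, and a continuous backlog $q$. All three are nonnegative with bounded support in $[0,\infty)$, and
$$q'=a-b,\qquad a\le\lambda,\qquad b\le1,\qquad b=1\text{ wherever }q>0.$$
At valuation $v$ the plan earns $\int a(v-q)$. This equals $v\int a-\int q$, because $\int(a-b)q=0$ and $bq=q$.

For $v>0$, define
$$\kappa_v(t)=\max_{0\le u\le v}\int_t^{t+u}(1-\lambda(r))\,dr,\qquad \mathcal F(v)=\int\bigl(v-\kappa_v(t)\bigr)\,dt. \tag{3.3}$$
The last integrand is nonnegative and vanishes outside $[-v,T]$. Lemma 1 shows that $\mathcal F(v)$ is the optimal fluid revenue, so the cost of randomness is $\mathcal F(\nu)-\mathcal R^*$.

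## 4. Summary of results

In the model of Section 3, we obtain the following.

- For every $\lambda$ and every $\nu>1$,
$$\mathcal F(\nu-L)\le\mathcal R^*\le\mathcal F(\nu).$$
An explicit policy, random thinning followed by a threshold, earns at least the lower bound (Theorem 1).

- The cost of randomness per arriving customer satisfies
$$\sup_{\lambda}\frac{\mathcal F(\nu)-\mathcal R^*}{\Lambda}=L,$$
and the supremum is approached by constant critical load as $T\to\infty$ (Theorem 2).

- For $\nu\ge2$ and $T\ge\nu^{3/2}$, the optimal threshold is $\kappa_\nu(t)$ up to a time-averaged absolute error of $O(\sqrt{\nu\ln\nu})$, uniformly in $\lambda$ (Theorem 3).

- With $s$ servers and $\nu>s$, the revenue guarantee holds with $L$ replaced by the $s$-server critical loss plus one (Theorem 4).

## 5. The Analysis

We first solve the fluid problem (Section 5.1) and turn a plan into a policy (Section 5.2). We then bound the revenue of the policy below by its target, plus a gain, minus a cost (Section 5.3). Sections 5.4 and 5.5 show that the gain covers the cost at every time.

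### 5.1. The fluid optimum

**LEMMA 1.** *We have $\mathcal R^*\le\mathcal F(\nu)$. At valuation $v$, every plan earns at most $\mathcal F(v)$, and some plan with $q\le v$ earns exactly $\mathcal F(v)$.*

*Proof.* Under any policy and for any $0\le u\le v$, the expected number of departures in $(t,t+v]$ is at most
$$\mathbb E N(t)+\int_t^{t+u}\lambda+(v-u).$$
Minimizing over $u$ and integrating over $t$ gives
$$v\,\mathbb E[\text{number served}]-\int\mathbb EN(t)\,dt\le\mathcal F(v).$$
For $v=\nu$ the left side is the expected revenue, because each customer pays $\nu$ minus her expected time in the system. The same argument, with $q$ in place of $\mathbb EN$, applies to plans.

For attainment, let $X(t)=\int_0^t(\lambda-1)$. When $\lambda(r)>1$, let $e(r)$ be the first time after $r$ at which $X$ returns to $X(r)$. The intervals $(r,e(r))$ are nested or disjoint. Let $U$ be the union of those of length at most $v$. It has finitely many components $(t_0,t_1)$. Each has length at most $v$, with $X(t_0)=X(t_1)$ and $X$ larger in between.

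On each component set $a=\lambda$, $b=1$ and $q=X-X(t_0)$. Outside $U$ set $a=b=\min(\lambda,1)$ and $q=0$. This is a plan, and $q\le v$ because $q'\ge-1$. Slicing the area under $q$ horizontally shows that it earns
$$v\int\min(\lambda,1)+\int(\lambda(r)-1)^+\,\bigl(v-e(r)+r\bigr)^+\,dr. \tag{5.1}$$

The total descent of $X$ on $[t,t+v]$ is $v-\int_t^{t+v}\min(\lambda,1)$. Of this, an amount $\kappa_v(t)$ sets new minima within the window, and the rest undoes ascents within the window. Hence
$$v-\kappa_v(t)=\int_t^{t+v}\min(\lambda,1)+\int(\lambda(r)-1)^+\,\mathbf 1\{t\le r,\ e(r)\le t+v\}\,dr.$$
Integrating over $t$ gives (5.1). □

### 5.2. The policy

Fix any plan with $q\le g$. Define $x=x(q)\ge0$ and $w=w(q)$ by
$$x^2+x=q,\qquad w=x^2=q+\tfrac12-\sqrt{q+\tfrac14}.$$
An arrival at time $t$ becomes a *candidate* with probability $a(t)/\lambda(t)$, independently of everything else. Other arrivals are refused. A candidate is admitted if and only if the number present is below the threshold
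$$\bigl\lfloor L+w(q(t))\bigr\rfloor. \tag{5.2}$$
When $q(t)=0$, this is the critical threshold $k$.

For the analysis, give a candidate who arrives at $t$ the *due time* $\phi(t)=t+q(t)$. The function $\phi$ is nondecreasing and $b=1$ on $(t,\phi(t))$, so $\int_0^{\phi(t)}b=\int_0^ta$. The due times therefore form a Poisson process of rate $b\le1$. Almost surely they occur in order of arrival, and each determines the corresponding arrival time.

Let $Y(\tau)$ be the number of customers present at time $\tau$ whose due times are at most $\tau$. These customers are at the front of the queue, so each service opportunity lowers $Y$ by one when $Y>0$. Later candidates do not affect earlier ones. Thus $Y(\tau)$ is determined by the due times and service opportunities up to $\tau$.

We compute expected sums over candidates by integrating against $a(t)\,dt$. Given a candidate at $t$, the other candidates retain their Poisson law. For this candidate write $q=q(t)$, and let

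- $N$ be the number of customers she finds;
- $S$ be the number of service opportunities in $(t,\phi(t)]$;
- $\Pi$ be the number of earlier candidates due in $(t,\phi(t))$.

Both $S$ and $\Pi$ are Poisson with mean $q$. The variables $Y(t-)$, $\Pi$ and $S$ are independent, and $S$ is independent of $N$. With $y=N-S$, we have
$$Y(\phi(t)-)=y^+,\qquad y\le Y(t-)+\Pi-S. \tag{5.3}$$
An admitted candidate is still present at her due time exactly when $y\ge0$.

### 5.3. Decomposing the revenue

For integers $i$, $y$ and $n\ge0$, define
$$Q(i)=\frac{i(i-1)}2+i\theta,\qquad d(n)=Q\bigl((k-n)^+\bigr),\qquad \Gamma(y)=(L-1-y)\,\mathbf 1\{y<0\}.$$
The function $d$ is the usual net benefit of an admission in the stationary critical queue. It decreases from $d(0)=g$ to $d(k)=0$. The term $\Gamma$ rewards a customer who finishes before she is due. Define the cost
$$C(t)=\mathbb E\bigl[(y+1-L)^+;\ \text{admitted}\bigr]+\mathbb E\bigl[Q((k-y)^+)-q;\ \text{refused}\bigr].$$

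**LEMMA 2.** *The expected revenue of the policy is at least*
$$\int a(t)\,\bigl[g-q(t)+\mathbb E\,\Gamma(y)-C(t)\bigr]\,dt.$$

*Proof.* Since $p(y)=p(N)+S$, the expected revenue is $\mathbb E\sum_{\rm admitted}(p(y)-q)$. Checking the cases $y<0$, $0\le y<k$ and $y\ge k$ gives
$$p(y)=d(y^+)+[g-d(y+1)]\,\mathbf 1\{y\ge0\}+\Gamma(y)-(y+1-L)^+. \tag{5.4}$$

The process $Y$ starts and ends at zero, so every step up to a level is matched by a step down from it. Steps down occur at rate 1 when $Y>0$, and $g-d(0)=0$. Therefore
$$\mathbb E\sum_{\rm admitted}[g-d(y+1)]\,\mathbf 1\{y\ge0\}=\int\mathbb E[g-d(Y(\tau))]\,d\tau.$$
Because $b\le1$ and $d\le g$, the right side is at least
$$\int b(\tau)\,\mathbb E[g-d(Y(\tau))]\,d\tau=\mathbb E\sum_{\rm candidates}[g-d(y^+)].$$
The equality uses (5.3) and the fact that the due times are Poisson with rate $b$.

Combining this with (5.4), the expected revenue is at least
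$$\mathbb E\sum_{\rm candidates}[g-q+\Gamma(y)]-\mathbb E\sum_{\rm admitted}(y+1-L)^+-\mathbb E\sum_{\rm refused}[d(y^+)+\Gamma(y)-q],$$
where the last sum is over refused candidates. Finally, $d(y^+)+\Gamma(y)\le Q((k-y)^+)$. Equality holds for $y\ge-1$. Each further unit decrease in $y$ raises the left side by one and the right side by more than one. □

### 5.4. The cost of deciding early

We compare both the cost and the gain with
$$m(q)=\mathbb E(S-\Pi)^+.$$
The Poisson identity $\mathbb E[Sf(S)]=q\,\mathbb Ef(S+1)$, applied to $S$ and to $\Pi$, gives $m(q)=q\,\mathbb P(S-\Pi\in\{0,1\})$. Direct summation and Fourier inversion then give, respectively,
$$m(q)=qe^{-2q}\sum_{n\ge0}\frac{q^n}{\lfloor n/2\rfloor!\,\lceil n/2\rceil!}=\frac{4q}{\pi}\int_0^1e^{-4qu^2}\sqrt{1-u^2}\,du. \tag{5.5}$$
The integral shows that $m(q)/q$ is decreasing. After rescaling $u$ by $\sqrt q$, it also shows that $m(q)/\sqrt q$ is increasing. The series shows that $m(q)\ge qe^{-q}$. Its first 3, 5 and 11 terms give, respectively,
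$$m(1/2)>0.32,\qquad m(1)>0.5,\qquad m(2)>0.769. \tag{5.6}$$

**LEMMA 3.** *We have $C(t)\le0.48\,m(q)$. If $q\le2$, then $C(t)\le0.4\,m(q)$.*

*Proof.* We bound the cost conditionally on $N$.

*Refused candidates.* Here $j=N-k$ satisfies $j+1-\theta>w$, so $j\ge0$. The conditional cost is $\mathbb EQ((S-j)^+)-q$, which is nonincreasing in $j$. It is therefore at most $\mathbb EQ(S)-q\le q^2/2$.

For a second bound, take the least integer $j$ with $j+1-\theta>w$. Then $\xi=q-(j+1-\theta)$ lies in $[x-1,x)$, so $\xi^2+\xi\le q$. Since $Q$ is nonnegative at every integer,
$$\mathbb EQ((S-j)^+)\le\mathbb EQ(S-j)=\tfrac12\bigl[q+\xi^2+\xi+\theta(1-\theta)\bigr]\le q+\tfrac18.$$
The cost is thus at most $\min(q^2/2,\,1/8)$. This is at most $0.4\,m(q)$, because $m(q)\ge0.64q$ for $q\le1/2$ and $m(q)\ge0.32$ for $q\ge1/2$.

*Admitted candidates.* Here $N+1-L\le w$, so the cost is at most $\mathbb E(w-S)^+$. If $q\le2$, then $w\le1$ and this expectation equals $we^{-q}$. Note that $w/q=x/(1+x)$.

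- For $q\le1$ we have $w\le0.4q$, so $we^{-q}\le0.4\,m(q)$.
- For $1\le q\le2$ we have $we^{-q}\le qe^{-q}/2<0.2<0.4\,m(q)$.

For $q\ge2$ we use Scarf's bound [14], which follows from the Cauchy–Schwarz inequality:
$$\mathbb E(w-S)^+=\tfrac12\bigl(\mathbb E|w-S|-x\bigr)\le\tfrac12\bigl(\sqrt{q+x^2}-x\bigr).$$
Divided by $\sqrt q$, the right side is decreasing in $q$, because $x/\sqrt q$ is increasing. Its ratio to $m(q)$ is therefore largest at $q=2$, where it is less than $(\sqrt3-1)/(2\cdot0.769)<0.48$. □

### 5.5. The gain from finishing early

**LEMMA 4.** *We have $\mathbb E\,\Gamma(y)\ge0.4\,m(q)$. If $L\ge2$, then $\mathbb E\,\Gamma(y)\ge0.48\,m(q)$.*

*Proof.* We first bound the upper tail of $Y$, and then deduce that $Y$ is near zero with substantial probability at every time.

*Step 1: the upper tail.* Put $\gamma=2\sqrt2/L$ and $\alpha=(1-e^{-\gamma})/\gamma$. The inequality $u\coth u\le1+u^2/3$ gives $1/\alpha-1\le\gamma/2+\gamma^2/12$. For $q\le g$, (3.2) gives
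$$x\le\sqrt g\le\frac{L-1/2}{\sqrt2}\le\frac2\gamma-\frac13.$$
Hence $x(1/\alpha-1)\le1-\gamma^2/36\le1$, so $x/(1+x)\le\alpha$. That is, $w(q)\le\alpha q$.

Fix $\tau$, and let $\widetilde S(u)$ count the service opportunities in $(\tau-u,\tau]$. Suppose $Y(\tau)>0$, and let the last customer counted by $Y(\tau)$ have arrived at $\tau-u$. She is due by $\tau$, so $q(\tau-u)\le u$. Her position at time $\tau$ is $Y(\tau)$, so by (5.2),
$$Y(\tau)\le L+w(q(\tau-u))-\widetilde S(u)\le L+\alpha u-\widetilde S(u).$$
The process $\exp\{\gamma(\alpha u-\widetilde S(u))\}$, $u\ge0$, is a nonnegative martingale of mean one. By the maximal inequality, every integer $K>L$ satisfies
$$\mathbb P(Y(\tau)\ge K)\le e^{-\gamma(K-L)}. \tag{5.7}$$

*Step 2: the lower tail.* Let $P_n(\tau)=\mathbb P(Y(\tau)<n)$. The process $Y$ steps down at rate 1 when positive, and steps up at rate at most 1. Thus for $n\ge1$ and almost every $\tau$,
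$$P_n'\ge P_{n+1}-2P_n+P_{n-1}.$$
Put $\beta=(1-e^{-\gamma(K-L)})/K$. The functions $P_n-\beta n$ satisfy the same inequalities. They are nonnegative at time zero for $0\le n\le K$. By (5.7), they are nonnegative at all times for $n=0$ and $n=K$. The minimum principle for the discrete heat equation gives
$$\mathbb P(Y(\tau)<n)\ge\beta n\qquad\text{for all }\tau\ge0\text{ and }0\le n\le K. \tag{5.8}$$

*Step 3: the gain.* For an integer $l\ge1$, (5.8) gives
$$\mathbb E\,\Gamma(Y(\tau)-l)=(L-1)P_l+\sum_{n=1}^lP_n\ge\beta Ll.$$
This is immediate for $l\le K$. Beyond $K$, each unit increase in $l$ adds at least $\beta K\ge\beta L$. Since $\Gamma$ is nonincreasing, (5.3) and independence yield
$$\mathbb E\,\Gamma(y)\ge\beta L\,m(q).$$

It remains to choose $K$. With $z=K/L-1$,
$$\beta L=f(z):=\frac{1-e^{-2\sqrt2\,z}}{1+z}.$$
We have $f\ge0.4$ on $[0.25,1.25]$ and $f\ge0.48$ on $[0.4,0.9]$. The numerator of $f$ is concave, so it suffices to check the four endpoints, where $f$ exceeds $0.405$, $0.431$, $0.483$ and $0.484$, respectively. The available values of $z$ are spaced $1/L$ apart. The first interval therefore always contains one, and the second does when $L\ge2$. □

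**THEOREM 1.** *Let $\nu>1$. For every plan with $q\le g$, the policy of Section 5.2 has expected revenue at least $\int a(g-q)$. Consequently, for every $\lambda$ as in Section 3.1,*
$$\mathcal F(\nu-L)\le\mathcal R^*\le\mathcal F(\nu). \tag{5.9}$$

*Proof.* If $L\ge2$, Lemmas 3 and 4 give $C(t)\le0.48\,m(q)\le\mathbb E\,\Gamma(y)$. If $L<2$, then $q\le g=\theta<1$, and they give $C(t)\le0.4\,m(q)\le\mathbb E\,\Gamma(y)$. The first claim follows from Lemma 2. Apply it to the plan of Lemma 1 with $v=g$ to obtain the lower bound in (5.9). The upper bound is part of Lemma 1. □

By approximation, (5.9) holds for every integrable $\lambda\ge0$ on $[0,T]$, since each term is $\nu$-Lipschitz in $\lambda$ in the $L^1$ norm. For $\mathcal F$ this follows from (3.3). For $\mathcal R^*$ it holds because the firm can ignore extra arrivals, and can simulate missing ones at a loss of at most $\nu$ each.

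## 6. Results: The worst case and the optimal threshold

### 6.1. Critical load is the worst case

**THEOREM 2.** *For every $\nu>1$ and every $\lambda$ as in Section 3.1,*
$$0\le\mathcal F(\nu)-\mathcal R^*\le L\min\{\Lambda,\ T+\nu\}.$$
*If $\lambda=1$ on $[0,T]$, then $\mathcal F(\nu)-\mathcal R^*\ge LT-g\nu$. Hence $L$ cannot be reduced, here or in (5.9), for any $\nu>1$.*

*Proof.* The plan of Lemma 1 for valuation $\nu$ admits an amount $B\le\min\{\Lambda,T+\nu\}$. At valuation $g$ the same plan earns $\mathcal F(\nu)-LB$. Thus $\mathcal R^*\ge\mathcal F(g)\ge\mathcal F(\nu)-LB$.

Now let $\lambda=1$ on $[0,T]$, so that $\mathcal F(v)=vT$ by (5.1). By (5.4), $p(n)\le d(n)+[g-d(n+1)]$ for $n\ge0$. Sum this over admissions, and match up steps of $N$ with down steps as in Lemma 2. This gives
$$\mathcal R^*\le\int_0^T\mathbb E\,d(N(t))\,dt+\int_0^\infty\mathbb E[g-d(N(t))]\,dt\le gT+g\,\mathbb EN(T).$$
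An optimal policy never admits at a negative price, so $N(T)\le\nu$. □

For periodic demand, let $\bar\kappa$ be the average of $\kappa_\nu$ over a period. In the original units, every limit point of the optimal earning rate as $T\to\infty$ has the form
$$\mu\Bigl(V-\frac c\mu(\bar\kappa+\varepsilon)\Bigr),\qquad 0\le\varepsilon\le L.$$
This is a time-varying counterpart of the revenue formula in [4, Theorem 2]. For the value $\nu=50$ used in the examples there, $\varepsilon\le9.5$ for every periodic demand pattern.

### 6.2. Unequal valuations

Borgs et al. suggest studying customers whose valuations differ. Suppose valuations are private, independent and at most $\nu$, with a known distribution that may depend on time. The delay cost is still common. A *fluid price schedule* consists of a piecewise constant cutoff $v(t)\le\nu$ and a plan with
$$a(t)\le\lambda(t)\,\mathbb P_t(\text{valuation}\ge v(t)).$$
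It earns $\int a(v-q)$.

**COROLLARY 1.** *For every fluid price schedule, a posted price policy in the stochastic queue earns at least $\int a(v-L-q)$ in expectation.*

*Proof.* Discard the fluid that would raise the backlog above $g$. This lowers the backlog and removes admissions only at times when $v-L-q\le0$, so we may assume $q\le g$. Use the policy of Section 5.2 with posted price $v(t)-(N+1)$, thinning so that willing candidates arrive at rate $a$. Each admitted customer pays $p(N)-(\nu-v(t))$. By Theorem 1, the expected revenue is at least $\int a(g-q)-\int a(\nu-v)$. □

### 6.3. The optimal threshold

We return to identical customers. Let $J_n(t)$ be the optimal revenue after time $t$ with $n$ customers present. Put $D_0=\nu$ and $D_n=p(n-1)+J_n-J_{n-1}$ for $n\ge1$. The Bellman equation is
$$-J_n'=\lambda D_{n+1}^++\nu-n-D_n,\qquad J_n(T)=0. \tag{6.1}$$

As is standard in such models (compare [16]), $D_n$ is nonincreasing in $n$. Indeed, the gaps $D_{n-1}-D_n$ equal 1 at time $T$. Write each $D_{n-1}^+-D_n^+$ as the corresponding gap times a number in $[0,1]$. In reversed time, the gaps then satisfy a linear system with bounded coefficients, nonnegative off-diagonal entries and nonnegative forcing, so they stay nonnegative.

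The threshold $k^*(t)=\#\{n\ge1:D_n(t)>0\}$ is therefore optimal. It is at most $\nu$, since $J_n\le J_{n-1}$.

**THEOREM 3.** *Let $\nu\ge2$ and $h=\sqrt{3\nu\ln\nu}$. For every $\lambda$ as in Section 3.1,*
$$k^*(t)\ge\kappa_\nu(t)-h-1\quad(0\le t\le T),\qquad \frac1T\int_0^T(k^*-\kappa_\nu)\,dt\le L+\frac{\nu^2}{2T}.$$
*Consequently,*
$$\frac1T\int_0^T|k^*-\kappa_\nu|\,dt\le L+2h+2+\frac{\nu^2}{2T}.$$

*Proof.* Fix $t$, write $\kappa=\kappa_\nu(t)$, and let $u$ attain the maximum in (3.3). For the first claim it suffices to show that $D_n(t)>0$ whenever $1\le n\le\kappa-h$. If such an $n$ exists, then $h\le\nu$.

Let a system with $n$ customers copy the optimal decisions of one with $n-1$, using the same arrivals and service opportunities. Until the two merge, each admitted customer pays one unit less in the larger system. If they have not merged by $t+u$, the larger system refuses the next customer it would have admitted before merging, at a loss of at most $\nu$.

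Let $W$ be the number of service opportunities minus the number of arrivals in $(t,t+u]$. The systems merge by $t+u$ if $W\ge n$. The expected number of arrivals in this interval is $u-\kappa$, so
$$J_{n-1}(t)-J_n(t)\le u-\kappa+\nu\,\mathbb P(W<n).$$
The variable $W$ is a difference of independent Poisson variables, with mean $\kappa$ and variance at most $2\nu$. Bernstein's inequality gives
$$\mathbb P(W<n)\le\exp\Bigl(-\frac{h^2}{4\nu+2h/3}\Bigr)\le\nu^{-1/2}.$$
Since $u\le\nu$, we obtain $D_n(t)\ge\kappa-n-\sqrt\nu\ge h-\sqrt\nu>0$.

For the second claim, let $\Phi(t)=\max_{n\le\nu}\{J_n(t)+\sum_{j<n}p(j)\}$. This function is Lipschitz, and the maximum is attained at $k^*(t)$. By (6.1), for almost every $t$,
$$-\Phi'=\nu-k^*-D_{k^*}\le\nu-k^*.$$
Also $\Phi(0)\ge\mathcal R^*$ and $\Phi(T)\le\nu^2/2$. Theorem 1 and $\kappa_g\le\kappa_\nu$ now give
$$\int_0^T(\nu-k^*)\,dt+\frac{\nu^2}2\ge\mathcal R^*\ge\mathcal F(g)\ge\int_0^T(g-\kappa_\nu)\,dt.$$
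This is the second claim, and the third follows from the first two. □

At constant load and for $t\le T-\nu$, we have $\kappa_\nu=(1-\rho)^+\nu$, which matches the leading term found in [4] for $\rho<1$. At $\rho=1$ the stationary optimal threshold is $\lfloor L\rfloor$, within one of the bound $L$ on the average excess.

## 7. Multiserver systems

Now let there be $s$ servers, each of rate $1/s$. In the original units $\nu=s\mu V/c$, and we assume $\nu>s$. The price is $p(n)=\nu-\max\{s,n+1\}$. Let $g_s$ be the optimal earning rate under constant arrival rate 1. It is attained by a threshold $k\ge s$ [9], given in closed form in [4, Theorem 6]. Set $\mathcal F(v)=0$ for $v\le0$.

Here we do not obtain the exact worst case, but a different coupling comes within one price step of it.

**THEOREM 4.** *With $s$ servers and $\nu>s$, every $\lambda$ as in Section 3.1 satisfies*
$$\mathcal F(g_s-1)\le\mathcal R^*\le\mathcal F(\nu).$$
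*The argument $g_s-1$ cannot be replaced by a number larger than $g_s$.*

*Proof.* The upper bound follows as in Lemma 1. The last claim follows by taking $\lambda=1$ on $[0,T]$ and letting $T\to\infty$.

For the lower bound, take any plan, with candidates and due times as in Section 5.2. Give each service opportunity an independent uniform mark $j\in\{1,\dots,s\}$. It completes the $j$th service in progress, if there is one.

The firm simulates a stationary M/M/$s$/$k$ queue $Z$, with distribution $\pi$, using the same marked opportunities and generating the unused ones itself. The arrivals to $Z$ are the due times, together with an independent Poisson stream of rate $1-b$. Let $\Pi$ count the candidates who have arrived but are not yet due. The firm admits a candidate if and only if $N\le Z+\Pi$ just before she arrives.

The quantity $(N-Z-\Pi)^+$ starts at zero and falls by one whenever a candidate is refused. It can rise, by one, only when a due time finds $Z=k$. The expected number of refused candidates is therefore at most $\pi_k\int a$.

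An admitted candidate pays at least $p(Z)-\Pi$, and this quantity never exceeds $\nu-s$. The expected revenue is thus at least
$$\int a\,\bigl[\mathbb E\,p(Z)-q-(\nu-s)\pi_k\bigr]=\int a\,\bigl[g_s-(k+1-s)\pi_k-q\bigr],$$
where we used $g_s=\mathbb E\,p(Z)-\pi_k\,p(k)$. At critical load $\pi_s=\dots=\pi_k$, so $(k+1-s)\pi_k\le1$. Optimizing over plans completes the proof. □

## 8. Further work

We do not know whether $g_s-1$ can be replaced by $g_s$ in Theorem 4 when $s\ge2$. For one server, it remains open whether constant critical load also minimizes the *ratio* $\mathcal R^*/\mathcal F(\nu)$. It would also be interesting to determine the worst case for general service times, and for an arrival rate that may react to the queue length. Our proof uses both the memorylessness of service and the fact that the plan is fixed in advance.

## References

[1] S. Alaei, *Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers*, SIAM Journal on Computing **43** (2014), 930–972.

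[2] B. Ata and X. Peng, *An optimal callback policy for general arrival processes: A pathwise analysis*, Operations Research **68** (2020), 327–347.

[3] J. Bergquist and A.N. Elmachtoub, *Static pricing guarantees for queueing systems*, arXiv:2305.09168 (2023).

[4] C. Borgs, J.T. Chayes, S. Doroudi, M. Harchol-Balter, and K. Xu, *The optimal admission threshold in observable queues with state dependent pricing*, Probability in the Engineering and Informational Sciences **28** (2014), 101–119.

[5] H. Chen and M.Z. Frank, *State dependent pricing with a queue*, IIE Transactions **33** (2001), 847–860.

[6] M. Cudina and K. Ramanan, *Asymptotically optimal controls for time-inhomogeneous networks*, SIAM Journal on Control and Optimization **49** (2011), 611–645.

[7] J. Jiang, W. Ma, and J. Zhang, *Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2022.

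[8] J. Kim and R.S. Randhawa, *The value of dynamic pricing in large queueing systems*, Operations Research **66** (2018), 409–425.

[9] N.C. Knudsen, *Individual and social optimization in a multiserver queue with a general cost-benefit structure*, Econometrica **40** (1972), 515–528.

[10] C. Maglaras, *Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality*, Annals of Applied Probability **10** (2000), 897–929.

[11] P. Naor, *The regulation of queue size by levying tolls*, Econometrica **37** (1969), 15–24.

[12] T. Qu and S.M. Varma, *Efficiency-reward trade-off in queues with dynamic arrivals*, arXiv:2602.00351 (2026).

[13] M. Rigter, D. Dervovic, P. Hassanzadeh, J. Long, P. Zehtabi, and D. Magazzeni, *Optimal admission control for multiclass queues with time-varying arrival rates via state abstraction*, arXiv:2203.08019 (2022).

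[14] H. Scarf, *A min-max solution of an inventory problem*, Studies in the Mathematical Theory of Inventory and Production, Stanford University Press, 1958, 201–209.

[15] J. Spencer, M. Sudan, and K. Xu, *Queuing with future information*, Annals of Applied Probability **24** (2014), 2091–2142.

[16] S. Yoon and M.E. Lewis, *Optimal pricing and admission control in a queueing system with periodically varying parameters*, Queueing Systems **47** (2004), 177–199.
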